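# Cross-Modality Stability: Tomography from a Single Projection with a Side Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image from a second modality can greatly improve a tomographic reconstruction from incomplete data. It has been unclear whether the side image removes the ill-posedness or only makes the output look plausible. We prove that it removes it, under the standard model in which the modalities share level sets and the intensity map between them is unknown. In three dimensions, a generic side volume and a *single* X-ray projection determine the target, with the same Sobolev stability estimate as complete data. The result persists when the target is a sum of unknown functions of any finite number of generic feature maps. In the plane, every angular window, however narrow, gives stability with the same loss of derivatives as full-angle tomography. For a planar side image with $K$ local extrema, the worst-case number of generic views needed for uniqueness is $K/2+O(1)$. No symmetry, convexity, sparsity, or finite-dimensionality is assumed. As a consequence, translation priors that respect the shared geometry have posterior error polynomially small in the noise level.

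## 1 Introduction

Patients are often scanned with more than one modality, and the scans show the same anatomy in different contrasts. Bell et al. [1] exploit this with *Generative Translation Priors (GTP)*, which use a magnetic resonance (MR) image to guide computed tomography (CT). With a $30^\circ$ scan they gain more than 7 dB over single-modality diffusion solvers, and with four views more than 2 dB. A theory of such gains should meet three requirements: *(i)* it should allow *complex anatomy*; *(ii)* it should leave the *intensity relation* between the modalities unknown; and *(iii)* it should control the error under *noise and model mismatch*.

A Bayesian method recovers an image $u$ from data $y=Au+e$ and a side image $s$ through the posterior
$$\pi(u\mid y,s)\propto \ell(y\mid u)\,p(u\mid s).$$
The analysis in [1] bounds the distance from a guided sampler to this posterior. It leaves open whether the posterior is close to the true image. Without side information there are classical obstructions. Finitely many projections have an infinite-dimensional null space [2], and limited-angle data are exponentially ill-conditioned [3].

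We show that shared geometry removes both obstructions. The mechanism is that a bounded level set must turn, so some measured ray is tangent to it. That ray sees the intensity on the level set, and the side image carries this information to the parts that no ray sees. The difficulty is that one ray meets many level sets, whose contributions may cancel, and that level sets degenerate at critical points. Our contributions are:

- **One projection of a volume is as stable as all projections** (Theorem 1). This holds for generic side volumes of any topology, and for additive models built on any finite number of feature maps.
- **Limited-angle CT loses only half a derivative** (Theorem 2). This holds for every angular window and every Morse side image with distinct critical values.
- **Sparse-view CT needs $K/2+O(1)$ views** (Theorem 3), with matching upper and lower bounds.
- **An error bound for any sampler** (Corollary 1), in terms of the data residual and the structural mismatch.

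## 2 Background

### 2.1 Tomography & Incomplete Data

Let $\Omega$ be the closed unit ball of $\mathbb R^d$. All target images are supported in $\Omega$. For $d=3$, a single projection is
$$Pu(x_1,x_2)=\int u(x_1,x_2,x_3)\,dx_3 .$$
For $d=2$ and a unit vector $\theta$, a view is $R_\theta u(p)=\int_{x\cdot\theta=p}u$. For an arc $\Theta$ of the unit circle we write
$$\|R_\Theta u\|_{H^\alpha}^2=\int_\Theta\|R_\theta u\|_{H^\alpha(\mathbb R)}^2\,d\theta .$$
When all directions are measured, the $H^{\alpha+1/2}$ norm of the X-ray data is equivalent to $\|u\|_{H^\alpha}$ in both dimensions [4, Thm. II.5.1]. This loss of half a derivative is our benchmark. With incomplete data, only edges tangent to a measured ray are stably visible [5].

### 2.2 Shared Level Sets as a Cross-Modality Prior

A standard description of shared anatomy is that the two images have parallel gradients. It is called the *cross-gradient* constraint in geophysics [6] and the *parallel level set* model in medical imaging [7]. For $s\in C^\infty(\mathbb R^d)$, define the closed subspace
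$$V(s)=\{u\in L^2(\mathbb R^d):\ \operatorname{supp}u\subset\Omega,\ \ \partial_is\,\partial_ku=\partial_ks\,\partial_iu\ \text{ for all }i,k\},\tag{1}$$
with derivatives in the sense of distributions.

This space contains $f(s)\mathbf 1_D$ for every bounded measurable $f$ and every component $D\subset\Omega$ of $\{s>c\}$ or $\{s<c\}$. Each organ may therefore have its own intensity map, with jumps, plateaus, and contrast reversals. The function $s$ may be the side image itself or a smooth feature map computed from it. We call $s$ *Morse* if its critical points are nondegenerate, which is a generic property.

### 2.3 Related Uniqueness & Stability Results

**Abel inversion.** One projection determines a radial function. Gueron and Deutsch [8] extended this to prescribed noncircular convex contours, and de Hoop and Ilmavirta [9] studied generalized Abel transforms. These are the closest precedents, and our Lemma 2 is a local statement of this classical type. They concern one nested family of contours, so cancellation between different structures does not arise.

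**Few-view tomography.** Finitely many views determine finite sets of point masses [10], convex bodies [11], and wavelet-sparse images [12]. Our use of supporting lines goes back to [10]. The space $V(s)$, in contrast, is linear and infinite-dimensional, and contains arbitrarily oscillatory images.

**Microlocal methods.** Rautio et al. [13] learn to complete visible edges into closed curves. Our stability proofs follow the propagation and compactness–uniqueness scheme of Bardos, Lebeau and Rauch [14], with level sets in place of geodesics. We are not aware of an earlier stability theorem for the general model (1) with incomplete tomographic data.

## 3 Cross-Modality Stability

We first treat volumes, then the two planar CT problems tested in [1], and finally the consequences for reconstruction algorithms.

### 3.1 Single-View CT

We allow $J$ feature maps $s_1,\dots,s_J$, such as several MR contrasts or the channels of a smooth encoder. The target is a sum $u_1+\dots+u_J$ with $u_j\in V(s_j)$, so it need not share level sets with any one feature. The case $J=1$ is model (1).

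**Theorem 1.** *Let $J\ge1$ and $s_1^0,\dots,s_J^0\in C^\infty(\mathbb R^3)$ be arbitrary. For Lebesgue-almost every tuple $(g_1,\dots,g_J)$ of polynomials of degree at most $11$, the features $s_j=s_j^0+g_j$ admit a constant $C$ such that*
$$\sum_{j=1}^J\|u_j\|_{L^2}\le C\,\Big\|P\sum_{j=1}^Ju_j\Big\|_{H^{1/2}(\mathbb R^2)}\qquad\text{for all }u_j\in V(s_j).\tag{2}$$

*Proof.* The proof is given in Supplement A.2–A.3. ∎

Thus one radiograph determines the volume, and even its decomposition into features, in the same norms as complete data. The perturbations can be arbitrarily small. Their only role is to ensure two explicit transversality conditions, (G1) and (G2) in the supplement. Some such condition is necessary, since two identical radial structures on the same ray can cancel exactly.

### 3.2 Limited-Angle CT

**Theorem 2.** *Let $s\in C^\infty(\mathbb R^2)$ be Morse, with distinct values at its critical points in $\Omega$. For every nonempty open arc $\Theta$ and every $1\le q<2$, there is a constant $C$ such that*
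$$\|u\|_{L^q}\le C\,\|R_\Theta u\|_{H^{1/2}}\qquad\text{for all }u\in V(s).\tag{3}$$

*Proof.* The proof is given in Supplement A.4. ∎

The window may be arbitrarily narrow and have any orientation. In both (2) and (3), the exponent $1/2$ cannot be lowered once a feature has a local extremum in the interior of $\Omega$ (Supplement A.6).

### 3.3 Sparse-View CT

A planar view is only one-dimensional, and the number of views needed grows with the topology of the side image.

**Theorem 3.**

*(a) Let $s\in C^\infty(\mathbb R^2)$ be Morse with $K$ local extrema in $\Omega$, and let $N\ge\min\{K+1,\ K/2+3\}$. For almost every $(\theta_1,\dots,\theta_N)$, the views $R_{\theta_1}u,\dots,R_{\theta_N}u$ determine every $u\in V(s)$.*

*(b) For every $K\ge3$ and every closed arc $\Theta$ shorter than a half circle, there is a Morse $s$ with $K$ local extrema in $\Omega$ for which no set of $N\le(K-1)/2$ views in $\Theta$ determines the images in $V(s)$.*

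*Proof.* The proof is given in Supplement A.5. ∎

In (a), the angles may be drawn at random from any window, and one draw works for all targets at once.

### 3.4 Error Bounds for Translation Priors

Neither real images nor samples from a learned prior satisfy (1) exactly. To account for this, fix one of the following settings.

| Setting | $A$ | $\mathcal V$ | $q$ | $\mu$ | smoothness | $\gamma$ |
|---|---|---|---|---|---|---|
| Theorem 1 | $P$ | $\sum_jV(s_j)$ | $2$ | $1/2$ | $\alpha>1/2$ | $1-\frac1{2\alpha}$ |
| Theorem 2 | $R_\Theta$ | $V(s)$ | $[1,2)$ | $0$ | $\alpha>0$ | $\frac{2\alpha}{2\alpha+1}$ |

Define the *structural mismatch* $\Delta(u)=\inf_{v\in\mathcal V}\|u-v\|_{H^\mu}$.

**Corollary 1.** *Let $y=Au+e$. If $u$ and a reconstruction $\tilde u$ are supported in $\Omega$ and have $H^\alpha$ norm at most $B$, then*
$$\|\tilde u-u\|_{L^q}\le C\Big(\Delta(u)+\Delta(\tilde u)+B^{1-\gamma}\big(\|A\tilde u-y\|_{L^2}+\|e\|_{L^2}\big)^\gamma\Big).\tag{4}$$
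*If $u$ is drawn from any prior $p(\cdot\mid s)$ supported on such images and $\tilde u$ is a posterior sample, then for any noise model*
$$\mathbb E\|\tilde u-u\|_{L^q}\le C\Big(\mathbb E\Delta(u)+B^{1-\gamma}\big(\mathbb E\|e\|_{L^2}\big)^\gamma\Big).$$

*Proof.* The proof is given in Supplement A.6. ∎

Bound (4) holds whatever the bias of the sampler. Given bounds on the noise and on the true mismatch, its right side involves only the output and the data. A large hallucination must therefore violate the measurements or the shared geometry.

## 4 Conclusion

Under the parallel level set model, a side modality changes the degree of ill-posedness of tomography. A single projection of a volume and a narrow planar scan both become problems that lose half a derivative, and the planar view count is $K/2+O(1)$.

The results have three limits. The constants come from compactness arguments, depend on the side image, and may be large. Theorem 3 gives uniqueness only. Finally, structures absent from the side image, such as some lesions, are covered only through the mismatch term in (4).

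# Supplementary Material

## A Technical Proofs

**Notations.** We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $s$ be Morse. A point is *regular* if $\nabla s\neq0$ there, and a *leaf* is a connected component of $\{s=c,\ \nabla s\ne0\}$. A leaf is *free* if its level is not the value of $s$ at a critical point in $\Omega$. A set is *saturated* if it contains every leaf that it meets.

Near a regular point, the fields $\partial_is\,\partial_k-\partial_ks\,\partial_i$ span all smooth vector fields tangent to the leaves. Hence each $u\in V(s)$ equals $f(s)$, with $f\in L^2$, in a small coordinate box having $s$ as first coordinate. It follows that $\operatorname{supp}u$ is saturated. Assigning the value $\limsup_{h\to0}\frac1{2h}\int_{c-h}^{c+h}f$ at level $c$ gives a representative of $u$ that is constant on each leaf.

A sequence is *null* if it is bounded in $L^1$ and tends to zero in distributions. A point is *quiet* for $(u_n)$ if $u_n\to0$ in $L^2$ on some neighborhood of it. For $u_n\in V(s)$, the box description shows that if one point of a leaf is quiet, then all its points are.

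We use two standard facts.

**(F1) Morse lemma with parameters** [15, App. C.6]. Write $x=(w,x_d)$, and suppose $\partial_ds(z)=0\ne\partial_d^2s(z)$. Center $w$ at $z$ and replace $s$ by $\pm(s-s(z))$. There are then local coordinates $(w,t)$ centered at $z$ in which
$$s=m(w)-t^2,\qquad m(0)=0,$$
and $dx_d=a(w,t)\,dt$ along each ray, with $a>0$ smooth.

**(F2) Ellipticity** [15, §18.1]. Pseudodifferential operators are invariant under coordinate changes, and those of order zero with compactly supported kernel are bounded on $L^2$. Suppose $T$ has order $k$, has compactly supported kernel, and is elliptic at $z$ in all directions. If $(v_n)$ is null and $Tv_n\to0$ in $H^{-k}$, then $z$ is quiet for $(v_n)$. This follows by applying a local parametrix.

### A.1 Four Lemmas

Call a point of a set $S$ *exposed* if it is the endpoint of an open half-line disjoint from $S$.

**Lemma 1.** *Let $S\subset\Omega$ be compact and saturated, and let $s$ have $K$ local extrema in $\Omega$. At most $K$ free leaves contain an exposed point of $S$. In particular, $s$ takes finitely many values at exposed points.*

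*Proof.* A free leaf $L\subset S$ is a compact connected hypersurface, so it encloses a bounded region $D_L\subset\Omega$. Since $s$ is constant on $L$ but not on $D_L$, this region contains a local extremum. No exposed point lies in $D_L$, because its half-line would cross $L$. Hence free leaves containing exposed points are not nested, and their regions are disjoint. ∎

**Lemma 2.** *Let $m$ and $a$ be smooth, with $m(0)=0$, $m'>0$ on $(0,\rho]$, and $a>0$. If $f\in L^1$ satisfies*
$$\int_{t^2<m(p)}a(p,t)\,f(m(p)-t^2)\,dt=0\quad\text{for almost all small }p>0,$$
*then $f=0$ on some interval $(0,\ell)$.*

*Proof.* Dividing by $a(p,0)$, we may write $\frac12(a(p,t)+a(p,-t))=1+t^2b(p,t)$ with $b$ smooth. Put $v=m(p)$ and $Ih(v)=\int_0^v(v-c)^{-1/2}h(c)\,dc$. The equation becomes $If=-E$, where
$$E(v)=\int_0^vk(v,c)f(c)\,dc,\qquad k(v,c)=\sqrt{v-c}\;b\big(p(v),\sqrt{v-c}\big).$$
We have $k(c,c)=0$ and $|\partial_vk|\le C\big((v-c)^{-1/2}+p'(v)\big)$, which is integrable in $v$ uniformly in $c$. So $E$ is absolutely continuous, $E(0)=0$, and $\|E'\|_{L^1(0,\ell)}\le C\|f\|_{L^1(0,\ell)}$.

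Since $I^2h(v)=\pi\int_0^vh$, the operator $I$ is injective and $E=\pi^{-1}I^2E'$. Thus $f=-\pi^{-1}IE'$, and
$$\|f\|_{L^1(0,\ell)}\le C\sqrt\ell\,\|f\|_{L^1(0,\ell)}.$$
Take $\ell$ small. ∎

**Lemma 3.** *Let $u_n\in V(s)$ be null and let $b\in C_c^\infty$. Let $\varphi_\nu$ be a smooth family of functions, with $\nu$ in a compact set, such that $d\varphi_\nu\wedge ds\ne0$ on $\operatorname{supp}b$. Then $\int e^{-i\tau\varphi_\nu}b\,u_n\,dx$ tends to zero for each $(\tau,\nu)$. For every $k$ it is bounded by $C_k\langle\tau\rangle^{-k}$, uniformly in $n$ and $\nu$.*

*Proof.* Let $Y_0$ be the component of $\nabla\varphi_\nu$ orthogonal to $\nabla s$, and set $Y=Y_0/|Y_0|^2$. Then $Y\varphi_\nu=1$ and $Yu_n=0$. Integrating by parts $k$ times along $Y$ gives the bound. The convergence holds because $(u_n)$ is null. ∎

**Lemma 4.** *Suppose all regular points are quiet for $u_n\in V(s)$. Near each saddle, $u_n\to0$ in $L^2$ if $d=3$, and in $L^q$ for every $q<2$ if $d=2$.*

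*Proof.* For $d=3$, use coordinates in which $s=x_1^2+x_2^2-x_3^2$, up to a sign and a constant. On $W=\{|s|<\rho^2,\ 0<x_3<3\rho\}$ the level sets are connected, so $u_n=f_n(s)$. With $\phi$ the polar angle, $dx=\frac12\,ds\,dx_3\,d\phi$. Hence
$$\int_W|u_n|^2\le3\pi\rho\int_{-\rho^2}^{\rho^2}|f_n|^2=3\int_{W\cap\{\rho<x_3<2\rho\}}|u_n|^2\to0 .$$
The side $x_3<0$ is symmetric.

For $d=2$, take $s=x_1x_2$ and $W=\{0<x_1,x_2<2\rho,\ s<\rho^2\}$. Again $u_n=f_n(s)$, and now $dx=ds\,dx_1/x_1$. Therefore $\|f_n\|_{L^2}^2\log2=\int_{W\cap\{x_1>\rho\}}|u_n|^2\to0$. By Hölder's inequality,
$$\int_W|u_n|^q=\int_0^{\rho^2}|f_n(c)|^q\log(4\rho^2/c)\,dc\to0 .$$
The other quadrants are treated in the same way. ∎

### A.2 General Position

Let $M=\mathbb R^3\times\{1,\dots,J\}$. We regard $(s_j)$ and $(u_j)$ as single functions $s$ and $u$ on $M$, and write $Pu=\sum_jPu_j$. The *ray* of a point is the set of points of $M$ with the same $(x_1,x_2)$. We need two conditions.

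**(G1)** The function $s$ is Morse. No other point on the ray of a critical point has $\partial_2s=\partial_3s=0$.

**(G2)** For all $c,c'\in\mathbb R$, the following holds for all but finitely many $r\in\mathbb Q$. If $x_1=r$, $s(x)=c$, and $\partial_3s(x)=0$, then

- (a) $\partial_3^2s(x)\ne0$;
- (b) no other point $x'$ on the ray of $x$ has $s(x')=c'$ and $\partial_3s(x')=0$;
- (c) no other point $x'$ on the ray of $x$ has $\nabla s(x')=\lambda\nabla s(x)$ with $\lambda\in\mathbb R$.

**Lemma 5.** *In Theorem 1, conditions (G1) and (G2) hold for almost every $g=(g_j)$.*

*Proof.* The Morse property follows from Sard's theorem by varying the linear coefficients. Any other failure produces a solution of one of the systems below, with points on distinct fixed rational planes $\{x_1=r\}$ in the last three cases.

| Failure | Unknowns | Equations |
|---|---|---|
| second part of (G1) | $x_1,x_2,x_3,x_3'$: 4 | 5 |
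| (a) on two planes | $c$, and $x_2,x_3$ per plane: 5 | 6 |
| (b) on three planes | $c,c'$, and $x_2,x_3,x_3'$ per plane: 11 | 12 |
| (c) on two planes | $c$, and $x_2,x_3,x_3',\lambda$ per plane: 9 | 10 |

Polynomials of degree $n(k+1)-1$ realize arbitrary $k$-jets at $n$ distinct points. Each system imposes independent linear conditions on 1-jets at no more than six distinct points of $M$, or on 2-jets at two. Its derivative with respect to $g$ is therefore surjective.

The pairs consisting of $g$ and a solution thus form a manifold of dimension one less than the space of all $g$. Its projection to that space has measure zero. There are countably many choices of planes and of copies of $\mathbb R^3$. ∎

We also note that $x_1$ is nonconstant on every bounded leaf. Otherwise the leaf would be a bounded open subset of a plane whose boundary consists of finitely many critical points, which is impossible. Hence every bounded leaf meets infinitely many rational planes.

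### A.3 Proof of Theorem 1

Assume (G1) and (G2).

**Step 1: Injectivity.** Suppose $Pu=0$ and $S=\operatorname{supp}u\subset M$ is nonempty. Then $S$ has positive measure and contains a leaf. By Lemma 1, applied in each copy of $\mathbb R^3$, the values of $s$ at exposed points form a finite set $\mathcal C$.

Choose $r\in\mathbb Q$ so that the plane $\{x_1=r\}$ meets $S$, contains no critical point in $S$, and satisfies (G2) for all $c,c'\in\mathcal C$. Let $z$ maximize $x_2$ on $S\cap\{x_1=r\}$.

Every point of $S$ on the ray of $z$ is exposed, by the half-line in the direction of increasing $x_2$. Each such point also has $\partial_3s=0$. Otherwise its leaf would locally be a graph over the detector, contradicting maximality. By (b), $z$ is the only such point.

By (a), fact (F1) applies at $z$. Since $z$ is regular, $dm\ne0$, so we can choose detector coordinates in which
$$s=w_1-t^2.\tag{5}$$
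By compactness, rays with $w$ near $0$ meet $S$ only inside this chart. For these $w$,
$$0=Pu(w)=\int_{|t|<\rho}a(w,t)\,f(w_1-t^2)\,dt .$$
There are rays missing $S$ with $w\to0$, and each shows that $f=0$ on $(w_1-\rho^2,w_1)$. Thus $f=0$ on $(-\rho^2,0)$. Lemma 2, applied for a typical fixed $w_2$, gives $f=0$ on some $(0,\ell)$. This contradicts $z\in S$.

**Step 2: Reduction to a null sequence.** If (2) fails, there are $u_n$ with $\|u_n\|_{L^2(M)}=1$ and $Pu_n\to0$ in $H^{1/2}$. A subsequence converges weakly, and its limit is zero by Step 1. We show that every point is quiet for this subsequence, contradicting $\|u_n\|_{L^2(M)}=1$. Fix $\kappa\in C_c^\infty(M)$ equal to one on all copies of $\Omega$.

**Step 3: Regular points.** A leaf that leaves $\Omega$ contains a quiet point. For any other leaf $L$, choose a rational plane that meets $L$, avoids the critical points in $\Omega$, and satisfies (G2) at the level of $L$. The intersection is compact. At a point $z$ maximizing $x_2$ on it we have $\partial_3s=0$, so (a) gives the normal form (5). By (c), $dw_1\wedge ds\ne0$ at every other point on the ray of $z$.

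Let $\chi\ge0$ be a cutoff in the chart, equal to one near $z$. Let $\psi(w)\ge0$ be a detector cutoff, equal to one near $0$. Take its support so small that $dw_1\wedge ds\ne0$ on the support of $\psi(1-\chi)\kappa$.

The functions $\int\psi\,Pu_n\,dw_2$ tend to zero in $H^{1/2}(\mathbb R)$. So does the contribution of $(1-\chi)u_n$, by Lemma 3 with phase $w_1$ and dominated convergence. Writing $u_n=f_n(s)$ in the chart, we obtain
$$Tf_n(w_1):=\int\tilde a(w_1,t)\,f_n(w_1-t^2)\,dt\to0\quad\text{in }H^{1/2},\qquad\tilde a=\int\psi\chi a\,dw_2 .$$
Here $\tilde a\in C_c^\infty$ and $\tilde a(0,0)>0$.

The operator $T$ has symbol $\int\tilde a(w_1,t)e^{-i\tau t^2}dt$. By stationary phase, this is a symbol of order $-1/2$ with modulus
$$\tilde a(w_1,0)\sqrt{\pi/|\tau|}+O(|\tau|^{-3/2}).$$
So $T$ is elliptic at $0$. The sequence $(f_n)$ is null, and (F2) shows that $z$ is quiet. Hence all of $L$ is quiet.

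**Step 4: Extrema.** At an extremum $z$, fact (F1) and the Morse lemma for $m$ give coordinates in which $s=-|w|^2-t^2$. On a small closed ball, $u_n$ is then a radial function $U_n(w,t)$, which we extend by zero. Let $\chi$ be a cutoff in this ball, equal to one near $z$.

By (G1), $dx_1\wedge ds\ne0$ at all other points on the ray of $z$. By compactness, there are a closed cone $\Gamma\subset\mathbb R^2$ with nonempty interior and a detector cutoff $\psi$, equal to one near $0$, such that
$$d(\eta\cdot w)\wedge ds\ne0\quad\text{on }\operatorname{supp}\psi(1-\chi)\kappa,\quad\text{for all }\eta\in\Gamma\setminus\{0\}.$$
For a function $F(w,t)$, define the seminorm $[F]=\|\langle\eta\rangle^{1/2}\hat F(\eta,0)\|_{L^2(\Gamma)}$. As in Step 3, Lemma 3 removes the contribution of $(1-\chi)u_n$ and leaves
$$[bU_n]\to0,\qquad b=\psi\chi a,\qquad b(0)>0.\tag{6}$$

We claim that for radial $U$ supported in the ball and any $\beta\in C_c^\infty$,
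$$[U]\ge c\,\|U\|_{L^2},\qquad[\beta U]\le C\,\|\langle\zeta\rangle^{1/2}\hat\beta\|_{L^1}\|U\|_{L^2}.\tag{7}$$
Write $\hat U(\xi)=h(|\xi|)$. Then $\|U\|_{L^2}^2$ is a constant multiple of $\int_0^\infty|h|^2\varrho^2d\varrho$, and polar coordinates on $\Gamma$ give the first bound. For $\zeta\in\mathbb R^3$, the substitution $\varrho=|(\eta,0)-\zeta|$ gives
$$\int_{\mathbb R^2}\langle\eta\rangle\,|\hat U((\eta,0)-\zeta)|^2d\eta\le C\langle\zeta\rangle\int_0^\infty\langle\varrho\rangle|h|^2\varrho\,d\varrho\le C\langle\zeta\rangle\|U\|_{L^2}^2,$$
where we used $|h|\le\|U\|_{L^1}$ for $\varrho\le1$. Minkowski's inequality applied to $\hat\beta*\hat U$ now gives the second bound, even with $\Gamma=\mathbb R^2$.

Let $\beta_\varepsilon=(b-b(0))\,\chi(\cdot/\varepsilon)$. The functions $\varepsilon^{-1}\beta_\varepsilon(\varepsilon\,\cdot)$ are bounded in $C_c^\infty$, so $\|\langle\zeta\rangle^{1/2}\hat\beta_\varepsilon\|_{L^1}\le C\varepsilon^{1/2}$.

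On the ball, $b-b(0)-\beta_\varepsilon$ agrees with a test function that vanishes near the origin. By Step 3, $U_n\to0$ in $L^2$ outside every neighborhood of the origin. Applying (7) to the restriction of $U_n$ to a spherical shell gives $[(b-b(0)-\beta_\varepsilon)U_n]\to0$. Together with (6), this yields
$$c\,b(0)\limsup_n\|U_n\|_{L^2}\le\limsup_n\,[\beta_\varepsilon U_n]\le C\varepsilon^{1/2}.$$
Letting $\varepsilon\to0$ shows that $z$ is quiet.

Finally, saddles are quiet by Lemma 4. ∎

### A.4 Proof of Theorem 2

We may assume $q>1$. Let $\Gamma=\{\tau\theta:\tau\in\mathbb R,\ \theta\in\Theta\}$. The Fourier slice identity $\widehat{R_\theta u}(\tau)=\hat u(\tau\theta)$ gives $\|\hat u\|_{L^2(\Gamma)}\le C\|R_\Theta u\|_{H^{1/2}}$.

If (3) fails, there are $u_n\in V(s)$ with $\|u_n\|_{L^q}=1$ and $\hat u_n\to0$ in $L^2(\Gamma)$. Pass to a subsequence converging weakly in $L^q$. The Fourier transform of the limit is entire and vanishes on $\Gamma$, so the sequence is null.

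Fix $\theta_0\in\Theta$ and a closed double cone $\Gamma'\subset\Gamma$ with $\theta_0$ in its interior. For every $\chi\in C_c^\infty$,
$$\|\widehat{\chi u_n}\|_{L^2(\Gamma')}\to0.\tag{8}$$
Indeed, $\hat\chi*(\mathbf 1_\Gamma\hat u_n)\to0$ in $L^2$ by Young's inequality. The remaining term $\hat\chi*(\mathbf 1_{\Gamma^c}\hat u_n)$ tends to zero pointwise, and at $\xi\in\Gamma'$ it is bounded by $C\int_{|\zeta|\ge c|\xi|}|\hat\chi|$.

**Regular points.** It suffices to consider a leaf $L\subset\Omega$. Since the critical values are distinct, $\overline L\setminus L$ has at most one point. Hence $x\cdot\theta_0$ attains its maximum or its minimum over $\overline L$ at some $z\in L$, where $\nabla s$ is parallel to $\theta_0$.

For $\chi$ supported close to $z$, Lemma 3 applies to the phases $x\cdot\nu$ for all unit vectors $\nu$ outside the interior of $\Gamma'$. So $\widehat{\chi u_n}\to0$ in $L^2$ outside $\Gamma'$. With (8), this shows that $z$ is quiet, and therefore so is $L$.

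**Extrema.** Let $\chi$ be supported in a Morse ball around an extremum $z$, with $\chi(z)=1$. Let $\sigma(\xi)$ be smooth, supported in $\Gamma'$, homogeneous of degree zero for $|\xi|\ge1$, and equal to one at $\theta_0$. By (8), the operator $T=\chi\,\sigma(D)\,\chi$ satisfies $Tu_n\to0$ in $L^2$.

In Morse coordinates $u_n$ is radial, and $T$ is elliptic on an open set of directions at $z$. Every conjugate $T_k$ of $T$ by a rotation also satisfies $T_ku_n\to0$. For a suitable finite set of rotations, $\sum_kT_k^*T_k$ is elliptic in all directions at $z$. By (F2), $z$ is quiet.

Lemma 4 handles the saddles and gives $u_n\to0$ in $L^q(\Omega)$, a contradiction. ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $0\ne u\in V(s)$ and $S=\operatorname{supp}u$. Consider the $2N$ supporting lines of $S$ with outward normals $\pm\theta_j$. Every contact point is exposed. The derivative of $s$ along the line vanishes there, since otherwise a leaf in $S$ would cross the line.

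Call a supporting line *simple* if it has exactly one contact point and the second derivative of $s$ along the line is nonzero there.

**Step 1: A simple line with normal $\theta$ forces $R_\theta u\ne0$.** Let $z$ be the contact point, and let $p$ be the signed distance from the line, with $S\subset\{p\ge0\}$. By (F1), $s=m(p)-t^2$ near $z$.

If $z$ were an extremum, all nearby leaves would enter $\{p<0\}$. Then $z$ would be isolated in $S$, which is impossible for the support of an $L^2$ function. If $z$ is a saddle, then $m'(0)=0<m''(0)$. If $z$ is regular, its leaf $\{m(p)=t^2\}$ lies in $\{p\ge0\}$, so $m'(0)>0$. In both remaining cases, $m'>0$ for small $p>0$.

A point near $z$ with $p\ge0$ and $s=c<0$ is joined along its leaf to one of the points $(0,\pm\sqrt{-c})\notin S$. So $u$ vanishes there. On $\{p>0,\ t^2<m(p)\}$ the local level sets are connected, so $u=f(s)$. Moreover, $f$ is square integrable near $0$, as one sees in a box around a regular point of $\{t^2=m(p)\}$.

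For small $p>0$, the view $R_\theta u$ is therefore the integral in Lemma 2. If it vanished, $u$ would vanish near $z$, a contradiction.

**Step 2: Non-simple lines use many leaves.** We claim that for almost every $(\theta_1,\dots,\theta_N)$, simultaneously for all $S$, any $n$ pairwise nonparallel non-simple lines among the $2N$ touch at least $n$ free leaves in $S$.

Discard the finitely many line directions that join two critical points in $\Omega$ or are null for the Hessian form at one of them. Each non-simple line then has *witnesses* of one of two kinds:

- one regular contact point at which the leaf has zero curvature; or
- two distinct contact points, at least one of them regular.

Suppose the witnesses of the $n$ lines involve only $k<n$ free leaves. Record the kind of each line, which witnesses are which critical points, and which free leaf or critical level contains each regular witness. There are finitely many such combinatorial types.

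For each type, form a smooth manifold whose points consist of levels $c_1,\dots,c_k\in\mathbb R$ and, for each regular witness, a regular point on its assigned level. Critical witnesses stay fixed, and the two witnesses of a line are required to be distinct. This manifold does not depend on $S$. Map it to $(\mathbb{RP}^1)^n$ by taking the tangent direction at each single witness and the chord direction for each pair.

At the given configuration, sliding a witness along its leaf changes no direction to first order. In the first case the curvature vanishes, and in the second the chord is tangent to the leaf. The sliding directions have codimension $k$, so the differential has rank at most $k<n$. By Sard's theorem, the resulting tuples of directions form a null set. This proves the claim.

**Step 3: Counting.** Suppose no line is simple. Step 2 and Lemma 1 give $N\le K$, which settles the case $N\ge K+1$. Now let $N\ge K/2+3$.

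Identify the lines, in cyclic order of their outward normals, with the vertices of a regular $2N$-gon. Parallel lines correspond to opposite vertices. For a free leaf $L\subset S$, let $I_L$ be the set of lines that it touches.

The lines bound a convex polygon containing $S$, and a smooth leaf touches a side only at interior points of that side. Disjoint curves in this polygon cannot join interlaced pairs of boundary points. Hence, for $L\ne L'$, no chord with ends in $I_L$ crosses a chord with ends in $I_{L'}$.

We can therefore extend the sides of the convex hulls of all the $I_L$ to a triangulation of the $2N$-gon. Take a triangle containing the center. Removing its vertices leaves three arcs with $2N-3$ vertices in total, and no arc contains opposite vertices.

At most one $I_L$ meets two or more arcs. To see this, suppose $I_L$ meets the arc cut off by a side $ab$ of the triangle, and also another arc. No side of its hull crosses $ab$, so $a,b\in I_L$. Two such sets $I_L$ and $I_{L'}$ would meet a common arc, say the one cut off by $ab$. A chord of $I_L$ would then cross the chord $ab$ of $I_{L'}$, which is impossible.

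Apply Step 2 to each arc and add. At most one leaf is counted more than once, and it is counted at most three times. Hence $2N-3\le K+2$, contradicting $2N\ge K+6$. A simple line therefore exists, and Step 1 proves (a).

**Part (b).** Let $s_0(x)=-x_1^2+h(x_2)$. Here $h$ is Morse, has local maxima exactly at $1,\dots,K$, and equals $-(x_2-j)^2$ for $|x_2-j|\le1/4$. Then $s_0$ has exactly $K$ local extrema and is radial within distance $1/4$ of each.

Let $2N+1\le K$, and suppose $\beta_l=|\theta_l\cdot e_2|\le1/(8K)$ for all $l$. Take a nonzero smooth radial $\phi$ supported in $\{|x|\le1/8\}$, and define
$$\hat u(\xi)=\hat\phi(\xi)\,e^{-i(N+1)\xi_2}\prod_{l=1}^N\big(\cos\xi_2-\cos(\beta_l|\xi|)\big).$$
This is a nonzero entire function that vanishes on each line $\mathbb R\theta_l$. Hence $u\neq0$ and $R_{\theta_l}u=0$ for all $l$.

By finite propagation speed for the wave equation, the multiplier $\cos(\beta|\xi|)$ enlarges supports by at most $\beta$. Expanding the product shows that $u$ is a sum of smooth radial functions centered at $(0,1),\dots,(0,2N+1)$, each with support radius less than $1/4$. So $u$ has parallel level sets with $s_0$.

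The cross-gradient equation is invariant under affine changes of variables. Stretch and rotate so that the permitted arc of normals covers $\Theta$, and shrink so that all $K$ discs lie inside $\Omega$. ∎

### A.6 Proof of Corollary 1 and Optimality of the Exponent

On images supported in $\Omega$, the operator $A$ is bounded from $H^k$ to $H^{k+1/2-\mu}$ for every $k\ge0$. For $P$ this follows from the Cauchy–Schwarz inequality in $x_3$, and for $R_\Theta$ from the full-data estimate in Section 2.1.

Put $h=\tilde u-u$. For any $v\in\mathcal V$, estimate (2) or (3) gives
$$\|h\|_{L^q}\le C\|h-v\|_{H^\mu}+C\|Av\|_{H^{1/2}}\le C'\|h-v\|_{H^\mu}+C\|Ah\|_{H^{1/2}}.$$
The infimum of $\|h-v\|_{H^\mu}$ is at most $\Delta(u)+\Delta(\tilde u)$. Interpolating between $L^2$ and $H^{\alpha+1/2-\mu}$ gives $\|Ah\|_{H^{1/2}}\le CB^{1-\gamma}\|Ah\|_{L^2}^\gamma$. This proves (4).

For a posterior sample, $(\tilde u,y)$ has the same law as $(u,y)$. Taking expectations in (4) and applying Jensen's inequality proves the second claim.

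For optimality, take $u_\lambda=\chi\cos(\lambda s)$, where $\chi$ is a small bump around an interior extremum that is constant on leaves. As $\lambda\to\infty$, these functions tend to zero weakly in $L^2$, but not in $L^1$. Their data are bounded in $H^{1/2}$, by (7) for $P$ and by Section 2.1 for $R_\Theta$. The Fourier transforms of the data are uniformly bounded and tend to zero pointwise. Hence the data tend to zero in $H^k$ for every $k<1/2$, so neither (2) nor (3) holds with such an exponent. ∎
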